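\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\biboptions{authoryear}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\ha}{\hat{\alpha}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\begin{frontmatter}
\title{A Sharp Safeguard Threshold for the Barzilai-Borwein Descent Method for Multiobjective Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Barzilai-Borwein descent method for multiobjective optimization (BBDMO) of Chen, Tang and Yang divides each gradient by a curvature estimate, which is kept above a safeguard $\alpha_{\min}$. We determine how far this safeguard can be relaxed on possibly nonconvex problems with Lipschitz gradients and a bounded level set, when the upper safeguard is absent or inactive. Replace $\alpha_{\min}$ by a nonincreasing sequence $a_k$. The method is guaranteed to stop at or accumulate at a Pareto critical point if and only if $\sum_k a_k^p=\infty$. Here $p=1$ for the Armijo and average-type line searches, and $p=2-2^{-\lfloor (M-1)/2\rfloor}$ for the max-type line search with memory $M\geq1$. For a constant safeguard, the worst-case iteration count is $\Theta(\alpha_{\min}^{-p})$, when the tolerance is fixed and small and the problem constants are fixed and large. No such dependence occurs with one objective. Finally, we give two smooth strictly convex objectives in the plane on which BBDMO with Armijo line search and no safeguard converges to noncritical points from an open set of starting points.
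\end{abstract}
\end{frontmatter}

\section{Introduction}
We consider the problem
\begin{equation*}
\min_{x\in\R^n}F(x),\tag{MOP}
\end{equation*}
where the components of $F:\R^n\to\R^m$ have Lipschitz continuous gradients. Descent methods for (MOP) look for a Pareto critical point, at which no direction decreases all objectives to first order. The basic method of this kind is the steepest descent method of \citet{FS2000}. The nonmonotone line searches of \citet{GL1986} (max-type) and \citet{ZH2004} (average-type) were analyzed for (MOP) by \citet{MF2019}.

\citet{CTY2022} traced the short steps of steepest descent to differences in scale among the objectives. Their Barzilai-Borwein descent method (BBDMO) divides each gradient by its own secant quotient \citep{BB1988}, truncated to an interval $[\alpha_{\min},\alpha_{\max}]$. Their Theorem 1 states that accumulation points are Pareto critical under the Armijo, max-type and average-type line searches. Two parts of that paper suggest taking $\alpha_{\min}$ as small as possible. Its Lemma 5 establishes the basic properties of the direction without any truncation, for strictly convex objectives with Lipschitz gradients. Its Proposition 1 and Remark 5 show that a smaller $\alpha_{\min}$ reduces the interference of linear objectives.

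Later work supplied rates. For the Armijo line search, \citet[Lemma 3.4 and Theorem 4.1]{CTY2023a} obtained an iteration bound of order $\alpha_{\min}^{-2}$ at a fixed tolerance. Linear rates under strong convexity appear there and in \citet{CTY2023b}. \citet{L2024} gave complexity guarantees for a wide class of descent directions, and \citet{PG2024} did so for general nonmonotone rules. We know of no published result showing that the dependence of BBDMO on $\alpha_{\min}$ is real. Two questions remain: can the safeguard be removed, and if not, how fast may it tend to zero?

We answer both. Let $a_k$ be a nonincreasing safeguard used at iteration $k$, and put
\begin{equation}\label{p}
p=\begin{cases}
1&\text{for the Armijo and average-type line searches},\\
2-2^{-j},\quad j=\lfloor (M-1)/2\rfloor,&\text{for the max-type line search with memory }M\geq1.
\end{cases}
\end{equation}
We work with bounded level sets and an absent or inactive $\alpha_{\max}$. Then BBDMO is guaranteed to come arbitrarily close to criticality exactly when $\sum a_k^p=\infty$. For a constant safeguard and suitable fixed problem constants and tolerance, its worst-case iteration count is $\Theta(\alpha_{\min}^{-p})$ (Corollary \ref{cor}). Thus the exponent $2$ in the known Armijo bound improves to $1$ and no further, while a longer memory raises the exponent. The value $M=10$ used in the experiments of \citet{CTY2022} gives $p=31/16$. These lower bounds use nonconvex objectives. For the Armijo line search, we obtain the same threshold with two strictly convex objectives in the plane (Theorem \ref{convex}).

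Several ingredients come from earlier work. Convergence to a nonstationary point through ever shorter steps is the classical jamming of feasible direction methods \citep{W1972}. Counterexamples built around a prescribed, nearly periodic orbit go back to \citet{P1984} and \citet{D2002}. The closest one we know is due to \citet{LP2026}, who use a rotating biobjective orbit against conjugate gradient methods. The sum of the objectives serves as a potential for common descent directions in \citet{HHY2026}. What is new here is the threshold for BBDMO and its dependence on the memory.

Sect.~2 fixes notation and Sect.~3 describes the method. Sect.~4 proves the upper bounds and Sect.~5 the matching lower bounds. Sect.~6 contains the convex example, and Sect.~7 concludes.

\section{Notations and Definitions}
The following notation is used throughout.
\begin{itemize}
\item $[m]=\{1,\dots,m\}$, and $\Delta_m$ is the unit simplex of $\R^m$.
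\item $\|\cdot\|$ is the Euclidean norm, and vector inequalities hold componentwise.
\item $\omega(x)=\min_{\lambda\in\Delta_m}\|\sum_i\lambda_i\nabla F_i(x)\|$ is the length of the steepest descent direction.
\item $\Omega=\{x:F(x)\leq F(x^0)\}$ is the initial level set.
\end{itemize}

\begin{defi}
A point $x$ is \emph{Pareto critical} if $\omega(x)=0$ \citep[see][Lemma 1]{FS2000}.
\end{defi}

\begin{defi}
For $L\geq1$ and $\Gamma>0$, the class $\mathcal P(L,\Gamma)$ consists of the pairs $(F,x^0)$, with any $m$ and $n$, such that each $\nabla F_i$ is $L$-Lipschitz on $\R^n$, the set $\Omega$ is bounded, and $\sum_i(F_i(x^0)-\min_\Omega F_i)\leq\Gamma$.
\end{defi}

\begin{defi}
A \emph{safeguard sequence} is a sequence $1=a_0\geq a_1\geq\dots\geq0$.
\end{defi}

\section{BBDMO with Variable Safeguards}
Write $s^k=x^{k+1}-x^k$ and $y_i^k=\nabla F_i(x^{k+1})-\nabla F_i(x^k)$. The curvature estimates are $\alpha_i^0=1$ and
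\begin{equation}\label{alpha}
\alpha_i^{k+1}=\begin{cases}
\max\{a_{k+1},\ip{s^k}{y_i^k}/\|s^k\|^2\},&\ip{s^k}{y_i^k}\geq0,\\
\max\{a_{k+1},\|y_i^k\|/\|s^k\|\},&\ip{s^k}{y_i^k}<0.
\end{cases}
\end{equation}
The line search compares trial values with a reference vector $C^k$, where $C^0=F(x^0)$.
\begin{itemize}
\item Armijo: $C^k=F(x^k)$.
\item Max-type with memory $M\geq1$: $C_i^k=\max_{0\leq l\leq\min\{k,M\}}F_i(x^{k-l})$.
\item Average-type with $\eta\in(0,1)$: $q^0=1$, $q^{k+1}=\eta q^k+1$ and $C^{k+1}=C^k+(F(x^{k+1})-C^k)/q^{k+1}$.
\end{itemize}
We regard the Armijo rule as the case $\eta=0$ of the last rule.

\begin{algorithm}[H]
\caption{\ttfamily BBDMO\_with\_variable\_safeguards}\label{alg}
\KwData{$x^0\in\R^n$, $\sigma,\gamma\in(0,1)$, a safeguard sequence $\{a_k\}$}
\For{$k=0,1,\dots$}{
$d^k\leftarrow\arg\min_d\ \max_{i\in[m]}\ip{\nabla F_i(x^k)}{d}/\alpha_i^k+\frac12\|d\|^2$\;
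\lIf{$d^k=0$}{\textbf{return} $x^k$}
$\beta_k\leftarrow$ the first $\beta\in\{1,\gamma,\gamma^2,\dots\}$ with $F_i(x^k+\beta d^k)\leq C_i^k+\sigma\beta\ip{\nabla F_i(x^k)}{d^k}$ for all $i$\;
$x^{k+1}\leftarrow x^k+\beta_kd^k$\;
}
\end{algorithm}

On $\mathcal P(L,\Gamma)$ we have $a_k\leq\alpha_i^k\leq L$. Hence the choice $a_k=\alpha_{\min}\leq1$ for $k\geq1$ gives the method of \citet{CTY2022} with any $\alpha_{\max}\geq L$, including its initial steepest descent step. Sect.~4 uses only the bounds $a_k\leq\alpha_i^k\leq L$, so it also covers every cap $\alpha_{\max}\geq1$. We allow $a_k=0$ only in the examples, where all secant quotients are positive.

The line search and its parameters are fixed from now on, and all constants may depend on them. Put $\omega_k=\omega(x^k)$ and $\delta_k=\|s^k\|$.

\begin{lem}\label{dir}
\emph{(a)} We have $\ip{\nabla F_i(x^k)}{d^k}\leq-\alpha_i^k\|d^k\|^2$ for all $i$, and $\|d^k\|\geq\omega_k/\max_i\alpha_i^k$.

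\emph{(b)} Suppose that $-d\neq0$ is a nonnegative combination of the $\nabla F_i(x^k)$, and that $\ip{\nabla F_i(x^k)}{d}=-\alpha_i^k\|d\|^2$ for all $i$. Then $d=d^k$.
\end{lem}
\begin{proof}
By the KKT conditions, $d^k$ is characterized by the first inequalities in (a) together with $-d^k=\sum_i\lambda_i\nabla F_i(x^k)/\alpha_i^k$ for some $\lambda\in\Delta_m$. This representation gives $\|d^k\|\geq\omega_k\sum_i\lambda_i/\alpha_i^k$, as in \citet[Lemma 5]{CTY2022}. In (b), write $-d=\sum_i\lambda_i\nabla F_i(x^k)/\alpha_i^k$ with $\lambda\geq0$. The inner product with $d$ shows that $\sum_i\lambda_i=1$.
\end{proof}

\begin{lem}\label{step}
Let $(F,x^0)\in\mathcal P(L,\Gamma)$, let the safeguards be positive, and let $i_k$ maximize $\alpha_i^k$ over $i$. Then $F(x^{k+1})\leq C^{k+1}\leq C^k$, so the iterates lie in $\Omega$. Moreover,
\begin{align}
\delta_k&\geq\gamma(1-\sigma)a_k\omega_k/L^2,\label{len}\\
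F_i(x^{k+1})&\leq C_i^k-\sigma a_k\omega_k\delta_k/L\quad\text{for all }i,\label{all}\\
F_{i_k}(x^{k+1})&\leq C_{i_k}^k-\sigma\omega_k\delta_k.\label{one}
\end{align}
\end{lem}
\begin{proof}
The first assertion follows from $F(x^{k+1})\leq C^k$ and the definition of $C^{k+1}$. By Lemma \ref{dir}(a) and the descent lemma, every $\beta\leq2(1-\sigma)a_k/L$ passes the test. Hence $\beta_k\geq\gamma(1-\sigma)a_k/L$, which gives \eqref{len}. The test also implies $F_i(x^{k+1})\leq C_i^k-\sigma\alpha_i^k\|d^k\|\delta_k$. Now use $\|d^k\|\geq\omega_k/\alpha_{i_k}^k\geq\omega_k/L$.
\end{proof}

\begin{rem}
For $m=1$ the same proof gives $\beta_k\geq\gamma(1-\sigma)\alpha_1^k/L$, and so $\delta_k\geq\gamma(1-\sigma)\omega_k/L$. Then \eqref{one} bounds the iteration count independently of the safeguards. For $m\geq2$, the smallest estimate can limit $\beta_k$ while the largest limits $\|d^k\|$, and the two effects need not cancel.
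\end{rem}

\section{Global Convergence}
\begin{theo}\label{upper}
For all $L\geq1$ and $\Gamma,\eps>0$ there is a constant $B$ with the following property. If $(F,x^0)\in\mathcal P(L,\Gamma)$, the safeguards are positive, and $\omega_k\geq\eps$ for $0\leq k\leq K$, then $\sum_{k=0}^Ka_k^p\leq B$.
\end{theo}

The next two subsections prove the theorem. In both, $(F,x^0)\in\mathcal P(L,\Gamma)$ and all $a_k>0$.

\subsection{Armijo and average-type line searches}
\begin{prop}\label{avg}
For these line searches,
$$\sum_ka_k\omega_k^2\leq\frac{L^2\Gamma}{\gamma\sigma(1-\sigma)(1-\eta)}.$$
If $\sum a_k=\infty$ and the run is infinite, then every accumulation point is Pareto critical.
\end{prop}
\begin{proof}
Since $q^{k+1}\leq1/(1-\eta)$, Lemma \ref{step} gives $\sum_i(C_i^k-C_i^{k+1})\geq(1-\eta)\sigma\omega_k\delta_k$. Thus $\sum_k\omega_k\delta_k\leq\Gamma/(\sigma(1-\eta))$, and \eqref{len} yields the bound.

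If $\sum a_k=\infty$, then $\liminf\omega_k=0$. The function $\omega$ is $L$-Lipschitz. For any $\eps>0$, a passage from $\omega_k\geq2\eps$ to the first later value below $\eps$ therefore contributes at least $\eps^2/L$ to $\sum\omega_k\delta_k$. There can be only finitely many disjoint passages, so $\omega_k\to0$.
\end{proof}

\subsection{Max-type line search}
Assume $\omega_k\geq\eps$ for $k\leq K$. By \eqref{p}, $M\in\{2j+1,2j+2\}$. Call step $k$ \emph{long} if $\delta_k\geq\delta_*:=\sigma\eps/(ML)$, and \emph{short} otherwise. For $k+2M\leq K$ put
$$D_k=\sum_i\big(C_i^k-C_i^{k+2M+1}\big).$$
These numbers are nonnegative, and their sum is at most $(2M+1)\Gamma$.

Fix such a $k$ and an index $t\in[k,k+M]$. Let $i=i_t$ and $h^r=C_i^k-F_i(x^r)$. Choose $l\in[t+1,t+M+1]$ with $F_i(x^l)=C_i^{t+M+1}$, so that $h^l\leq D_k$. Every direction is a descent direction for $F_i$, hence
\begin{equation}\label{rise}
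h^r\leq h^{r+1}+\tfrac L2\delta_r^2.
\end{equation}
Also $h^{t+1}\geq\sigma\eps\delta_t$ by \eqref{one}. At most $M$ steps lie strictly between $t$ and $l$. If all of them are short, summing \eqref{rise} gives
\begin{equation}\label{grow}
\sigma\eps\delta_t\leq D_k+\frac{\sigma\eps}2\max_{t<r<l}\delta_r,
\end{equation}
where an empty maximum is zero.

\begin{lem}\label{long}
There is $c>0$, depending only on $L$, $\eps$ and the line search, such that $D_k\geq c\,a_{k+2M}^p$ whenever step $k$ is long and $k+2M\leq K$.
\end{lem}
\begin{proof}
Put $a=a_{k+2M}$ and
$$c_1=\frac L{\sigma\eps},\qquad c_2=\frac{\gamma(1-\sigma)\eps}{L^2},\qquad c_3=\frac1{c_2}+\frac{c_1L}2.$$
Choose $\theta\in(0,1]$ with $\theta/c_3<\delta_*$ and $\theta/(c_1c_3)<\sigma\eps\delta_*/2$. Suppose, for a contradiction, that $D_k\leq\theta a^p/(c_1c_3)$.

\emph{Claim. For every long step $t\in[k,k+M]$ there is a long step $t'\in[t+1,t+M-1-j]$ such that steps $t'+1,\dots,t'+j+1$ are short.}

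Take $h^r$ and $l$ as above. Since $D_k<\sigma\eps\delta_*/2$, inequality \eqref{grow} shows that some step strictly between $t$ and $l$ is long. Let $t'$ be the last one. For $t\leq r<l$ put $z_r=c_1h^{r+1}/a$. By \eqref{all} and \eqref{len}, $z_r\geq\delta_r\geq c_2a$. So for $t<r<l$, \eqref{rise} gives
$$z_{r-1}\leq z_r+\frac{c_1L}{2a}z_r^2\leq\frac{c_3}az_r^2,\qquad\text{that is,}\qquad\frac{c_3z_{r-1}}a\leq\Big(\frac{c_3z_r}a\Big)^2.$$
Moreover $c_3z_{l-1}/a\leq c_1c_3D_k/a^2\leq\theta a^{-2^{-j}}$. For $0\leq\nu\leq j$ with $l-1-\nu\geq t$, it follows that
$$\delta_{l-1-\nu}\leq\frac a{c_3}\big(\theta a^{-2^{-j}}\big)^{2^\nu}\leq\frac\theta{c_3}<\delta_*.$$
Hence $t'\leq l-2-j\leq t+M-1-j$. The steps $t'+1,\dots,l-1$ are short, which proves the claim.

Apply the claim to $t=k$, and then to the resulting $t'$. The second application gives a long step in $[t'+1,t'+M-1-j]$. Since $M-1-j\leq j+1$, the first says that all these steps are short. This is a contradiction.
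\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
By Proposition \ref{avg}, only the max-type rule remains. Put $k_0=0$. While $k_\nu+3M\leq K$, let $k_{\nu+1}$ be the index of a longest step in $[k_\nu+1,k_\nu+M]$. Set $\phi_\nu=\min\{\delta_{k_\nu},\delta_*\}$.

If step $k_{\nu+1}$ is short, then \eqref{grow} with $t=k=k_\nu$ gives
$$D_{k_\nu}+\sigma\eps(\phi_{\nu+1}-\phi_\nu)\geq\tfrac12\sigma\eps\phi_{\nu+1}\geq\tfrac12\sigma\eps c_2a_{k_\nu+M}.$$
If it is long, then $\phi_{\nu+1}\geq\phi_\nu$, and Lemma \ref{long} gives $D_{k_{\nu+1}}\geq c\,a_{k_\nu+3M}^p$. In both cases, with $c'=\min\{c,\sigma\eps c_2/2\}$,
$$c'a_{k_\nu+3M}^p\leq D_{k_\nu}+D_{k_{\nu+1}}+\sigma\eps(\phi_{\nu+1}-\phi_\nu).$$
Sum over $\nu$. Since $k_{\nu+1}-k_\nu\leq M$ and $\{a_k\}$ is nonincreasing,
\[
\sum_{k=0}^Ka_k^p\leq3M+\frac M{c'}\big(2(2M+1)\Gamma+\sigma\eps\delta_*\big).\qedhere
\]
\end{proof}

\section{Lower Bounds}
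\begin{theo}\label{lower}
For every $S\geq1$ there are $L$ and $\Gamma$ with the following property. For every safeguard sequence with $\sum a_k^p\leq S$, some $(F,x^0)\in\mathcal P(L,\Gamma)$ yields an infinite run with $\omega_k\geq1$ for all $k$. One can take $m=n=3$ if $p=1$, and $m=2$, $n=7$ if $p>1$.
\end{theo}

We first replace $\{a_k\}$ by a more regular sequence. Fix $\vartheta\in[\frac12,1)$, with $\vartheta^2>\eta$ for the average-type rule. Let $\eps_0\in(0,1)$ be sufficiently small in terms of the line search parameters. Define
$$W^p=\frac S{(1-\vartheta^p)\eps_0^4},\qquad b_0=\frac1W,\qquad b_{k+1}=\max\Big\{\vartheta b_k,\frac{a_{k+1}}W\Big\}.$$
Since $(Wb_k)^p\leq\sum_{l\leq k}\vartheta^{p(k-l)}a_l^p$, we have
\begin{equation}\label{b}
a_k\leq Wb_k,\qquad\vartheta b_k\leq b_{k+1}\leq b_k,\qquad\sum_kb_k^p\leq\eps_0^4.
\end{equation}
In this section the constants in $O(\cdot)$ depend only on the line search parameters.

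\subsection{Prescribed orbits}
Consider points $x^{k+1}=x^k+s^k$, where $s^k=\beta_kd^k\neq0$ and $\beta_k\in\{1,\gamma,\gamma^2,\dots\}$. Attach to them values $f_i^k$, vectors $g_i^k$ and positive numbers $\ha_i^k$. Compute the reference values $C_i^k$ from the $f_i^k$.

\begin{defi}
These data form an \emph{admissible orbit} with constant $\Lambda$ if the following hold for all $i,k,l$.
\begin{itemize}
\item[(A1)] The vector $-d^k$ is a nonnegative combination of $g_1^k,\dots,g_m^k$, and
$$\ip{g_i^k}{d^k}=-\ha_i^k\|d^k\|^2,\qquad\ip{g_i^{k+1}-g_i^k}{s^k}=\ha_i^{k+1}\|s^k\|^2.$$
\item[(A2)] The numbers $\|x^k\|$, $|f_i^k|$ and $\|g_i^k\|$ are at most $\Lambda$, and
$$\|g_i^l-g_i^k\|\leq\Lambda\|x^l-x^k\|,\qquad|f_i^l-f_i^k-\ip{g_i^k}{x^l-x^k}|\leq\Lambda\|x^l-x^k\|^2.$$
\item[(A3)] $f_i^{k+1}\leq C_i^k+\sigma\ip{g_i^k}{s^k}$.
\item[(A4)] If $\beta_k<1$ or $k=0$, then $C_{i'}^k-f_{i'}^k-\ip{g_{i'}^k}{s^k}\leq\Lambda\|s^k\|^2$ for some $i'$. In addition, $\|z-x^k\|\leq\Lambda\|z-x^l\|$ for every $z=x^k+\tau d^k$ with $\tau\geq\beta_k/\gamma$, where $\tau\leq1$ if $k\geq1$.
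\item[(A5)] We have $\|d^0\|\geq1$ and $b_0/12\leq\ha_i^0\leq6/5$. For $k\geq1$ we have $\ha_i^k\geq b_k/8$, and some vector of norm at most $3$ has inner product at most $-\frac12$ with each of $g_1^k,\dots,g_m^k$.
\end{itemize}
\end{defi}

\begin{lem}\label{real}
The points of an admissible orbit are the iterates of Algorithm \ref{alg} on some $(F,x^0)\in\mathcal P(L,\Gamma)$, and $\omega_k\geq1$ for all $k$. Here $L$ and $\Gamma$ depend only on $\Lambda,W,\gamma,m,n$.
\end{lem}
\begin{proof}
Let $E$ be the closure of $\{x^k\}$. We use two results from \citet[Chapter VI, Theorems 2 and 4]{S1970}.

The first is Whitney's extension theorem. Data satisfying (A2) extend by continuity to $E$, and then to functions $P_i$ on $\R^n$ with $P_i(x^k)=f_i^k$ and $\nabla P_i(x^k)=g_i^k$. Both $\sup|P_i|$ and the Lipschitz constant of $\nabla P_i$ are bounded by some $\Lambda'=\Lambda'(\Lambda,n)$.

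The second is the existence of a regularized distance $\psi$. It is comparable to $\dist(\cdot,E)$ and smooth off $E$, where $\|\nabla\psi\|$ and $\dist(\cdot,E)\|\nabla^2\psi\|$ are bounded. All these constants depend only on $n$, and we scale $\psi$ so that $\psi\geq\dist(\cdot,E)$. Thus $\psi^2$ has a Lipschitz gradient and vanishes to first order on $E$.

Put $\Phi_i=P_i+\Lambda^2(\Lambda+\Lambda')\psi^2$. These functions are coercive, bounded below by $-\Lambda'$, and interpolate the data. Let $z=x^k+\lambda s^k$ be a point as in (A4), so that $\lambda>1$. By (A3), $C_{i'}^k\geq f_{i'}^k$. Therefore
\begin{equation}\label{reject}
\begin{aligned}
\Phi_{i'}(z)-C_{i'}^k&\geq-\lambda\big(C_{i'}^k-f_{i'}^k-\ip{g_{i'}^k}{s^k}\big)+\big(\Lambda+\tfrac12\Lambda'\big)\lambda^2\|s^k\|^2>0.
\end{aligned}
\end{equation}

Let $J$ be the least integer with $\gamma^{-J}\geq10W$. Set $w_i=\gamma^{-J}/\ha_i^0\geq8W$ and $F_i=w_i\Phi_i$. By Lemma \ref{dir}(b), the first direction of the algorithm is $\gamma^{-J}d^0$. Suppose that the algorithm has produced $x^0,\dots,x^k$ with $k\geq1$. By (A1) and (A5), its secant quotients are $w_i\ha_i^k\geq Wb_k\geq a_k$. So they are not truncated, and Lemma \ref{dir}(b) shows that its direction is $d^k$.

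Positive weights do not affect the acceptance test. For every $k\geq0$, the step $s^k$ is accepted by (A3), and the earlier trials are rejected by \eqref{reject}. This identifies the iterates. Finally, (A5) gives $\omega_0=\gamma^{-J}\|d^0\|\geq1$ and $\omega_k\geq\min_iw_i/6\geq1$. It also gives $w_i\leq120W^2/\gamma$, which bounds $L$ and $\Gamma$.
\end{proof}

\subsection{The exponent one}
\begin{prop}\label{zig}
If $p=1$, there is an admissible orbit with $m=n=3$ and $\Lambda=O(1)$.
\end{prop}
\begin{proof}
Let $x^0=0$ and $d^k=(1,(-1)^k/2,0)$. Let $\beta_k$ be the largest power of $\gamma$ not exceeding $b_k$. Put
$$\bar g_1=(-1,-1,1),\qquad\bar g_2=(-1,1,1),\qquad\bar g_3=(0,0,-1).$$
Set $\ha_i^k=-\frac45\ip{\bar g_i}{d^k}\in\{\frac25,\frac65\}$ for $i=1,2$, and $\ha_3^k=b_k$. For $k\geq1$, define $g_i^k\in\bar g_i+\R^2\times\{0\}$ by
$$\ip{g_i^k}{d^k}=-\tfrac54\ha_i^k,\qquad\ip{g_i^k}{d^{k-1}}=\tfrac54\big(\beta_{k-1}\ha_i^k-\ha_i^{k-1}\big).$$
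For $k=0$, impose the first equation and take $g_i^0-\bar g_i$ parallel to $d^0$. Then $g_i^k=\bar g_i+O(b_k)$. Finally let $f_i^0=0$ and $f_i^{k+1}=f_i^k+\ip{g_i^k}{s^k}$.

Condition (A3) and the equations in (A1) hold by construction. The $\bar g_i$ form a basis, in which $-d^k$ has coordinates $(\frac34,\frac14,1)$ or $(\frac14,\frac34,1)$. These stay positive under a small change of basis, so (A1) holds. For (A5), use the vector $(2,0,1)$.

For $l>k$, the first coordinate gives $\|x^l-x^k\|\geq\sum_{r=k}^{l-1}\beta_r\geq\gamma b_k$. All the $g_i^r$ with $r\geq k$ differ by $O(b_k)$. For $g\in\{g_i^k,g_i^l\}$ we therefore have
$$f_i^l-f_i^k-\ip g{x^l-x^k}=\sum_{r=k}^{l-1}\ip{g_i^r-g}{s^r}=O(\|x^l-x^k\|^2).$$
Together with $\sum\beta_k\leq1$, this proves (A2).

For (A4), take $i'=3$. We have $0<f_3^l-f_3^{l+1}\leq\frac54b_l^2\leq\frac54\vartheta^{2(l-k)}b_k^2$ for $l\leq k$. For the max-type rule, $C_3^k-f_3^k$ is the sum of at most $M$ of the most recent such differences. For the other rules, $C_3^{l+1}-f_3^{l+1}\leq\eta(C_3^l-f_3^{l+1})$, so that
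$$C_3^k-f_3^k\leq\sum_{l<k}\eta^{k-l}(f_3^l-f_3^{l+1}).$$
In every case $C_3^k-f_3^k-\ip{g_3^k}{s^k}=O(b_k^2)=O(\|s^k\|^2)$.

Now let $z=x^k+\tau d^k$ with $\tau\geq\beta_k/\gamma$. If $l\leq k$, the first coordinate gives $\|z-x^l\|\geq\tau$. If $l>k$, the second coordinate of $x^l-x^k$ is an alternating sum of nonincreasing terms, of modulus at most $\beta_k/2$. Hence $\|z-x^l\|\geq(1-\gamma)\tau/2$.
\end{proof}

\subsection{The exponent $2-2^{-j}$}
The next orbit attains the estimates of Lemma \ref{long}. It travels around a star octagon, and each long step is followed by $j$ short ones of lengths about $b^{1/2},b^{3/4},\dots,b^{1-2^{-j}}$. The short steps raise one objective to within $O(b^p)$ of its reference value. Five extra coordinates keep different visits to a vertex apart.

\begin{prop}\label{star}
For the max-type rule with $j\geq1$, there is an admissible orbit with $m=2$, $n=7$ and $\Lambda=O(1)$.
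\end{prop}
\begin{proof}
\emph{Step 1: the corners.} For $h=1,2,\dots$ consider the grid $\{0,2^{-h},2\cdot2^{-h},\dots,1\}^4\times\{2^{-h}\}$ in $\R^5$. Each side has an odd number of points. A back-and-forth path through neighboring points therefore visits the whole grid and joins two opposite corners. Concatenate these paths in alternating directions and multiply by $\eps_0$. This gives points $\xi_0,\xi_1,\dots$, which we place in $\{0\}\times\R^5\subset\R^7$. Put $\rho_\nu=\eps_02^{-h}$ if $\xi_\nu$ comes from grid $h$. Then $\rho_\nu/2\leq\rho_{\nu+1}\leq\rho_\nu$, and
\begin{equation}\label{snake}
\|\xi_{\nu+1}-\xi_\nu\|\leq\rho_\nu,\qquad\|\xi_\nu-\xi_{\nu'}\|\geq\tfrac12\max\{\rho_\nu,\rho_{\nu'}\}\ \ (\nu\neq\nu'),\qquad\sqrt{b_\nu}\leq2\rho_\nu.
\end{equation}
The last inequality holds because $\nu+1\geq16^{h-1}$ and, by \eqref{b}, $b_\nu^2\leq b_\nu^p\leq\eps_0^4/(\nu+1)$.

Define
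$$v_\nu=\big(\cos\tfrac{3\pi\nu}4,\sin\tfrac{3\pi\nu}4,0,\dots,0\big),\qquad\zeta_\nu=\sum_{l\geq\nu}b_l^p,\qquad c_\nu=(1+\zeta_\nu)v_\nu+\xi_\nu.$$
For $\nu\geq2$, let $e_\nu^\pm$ be the unit vector from $c_\nu$ towards $c_{\nu\pm1}$, and $\bar e_\nu^\pm$ the unit vector from $v_\nu$ towards $v_{\nu\pm1}$. With $\kappa=1/(2\cos\frac\pi8)>\frac12$,
\begin{equation}\label{geom}
e_\nu^\pm=\bar e_\nu^\pm+O(\rho_\nu),\qquad\ip{\bar e_\nu^-}{\bar e_\nu^+}=1/\sqrt2,\qquad v_\nu=-\kappa(\bar e_\nu^-+\bar e_\nu^+).
\end{equation}
Also $R_\nu:=\frac12\|c_\nu-c_{\nu-1}\|=\cos\frac\pi8+O(\eps_0)$ lies in $[0.9,0.95]$.

\emph{Step 2: the points.} For $1\leq r\leq j$, let $\beta_{\nu,r}$ be the largest power of $\gamma$ not exceeding $b_\nu^{1-2^{-r}}$, and let $\delta_{\nu,r}=R_\nu\beta_{\nu,r}$. By convention $\delta_{\nu,0}=6$. For $0\leq r\leq j$ put $t_{\nu,r}=\sum_{r<r'\leq j}\delta_{\nu,r'}$. Then $t_{\nu,0}=O(\rho_\nu)$, and for $1\leq r\leq j$,
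\begin{equation}\label{scales}
b_\nu=O(\delta_{\nu,r}),\quad b_\nu\delta_{\nu,r-1}=O(\delta_{\nu,r}^2),\quad b_\nu\delta_{\nu,j}\leq b_\nu^p=O(\delta_{\nu,r}^2),\quad t_{\nu,r}\leq\tfrac{1-\gamma}2\delta_{\nu,r}.
\end{equation}
\emph{Round} $\nu\geq2$ consists of the points
$$x_{\nu,r}=c_\nu-t_{\nu,r}e_\nu^-,\qquad0\leq r\leq j.$$
The orbit starts at $x^0=c_2+3R_2e_2^-$ and runs through rounds $2,3,\dots$ in order. Thus $x_{\nu,r}$ has index $1+(\nu-2)(j+1)+r$, and $x_{\nu,j}=c_\nu$. Put $\ell_\nu=2R_\nu+t_{\nu,0}\leq2$. The directions and stepsizes are
$$(d,\beta)=\begin{cases}
(x_{2,0}-x^0,\ 1)&\text{at }x^0,\\
(R_\nu e_\nu^-,\ \beta_{\nu,r+1})&\text{at }x_{\nu,r},\ r<j,\\
(\ell_{\nu+1}e_\nu^+,\ 1)&\text{at }c_\nu.
\end{cases}$$

\emph{Step 3: the data.} In even rounds call objective 1 \emph{high} and objective 2 \emph{low}. In odd rounds exchange these names. Let $[s,t]_\nu$ denote the vector $g$ in the span of $e_\nu^-,e_\nu^+$ with $\ip g{e_\nu^-}=-s$ and $\ip g{e_\nu^+}=-t$. Define
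$$\mu_{\nu,0}=\frac{R_\nu}{R_\nu+t_{\nu,0}},\qquad\mu_{\nu,r}=\frac{R_\nu\,\mu_{\nu,r-1}}{R_\nu+\delta_{\nu,r}}\ \ (1\leq r<j),\qquad\mu_\nu=\mu_{\nu,j-1}.$$
These numbers are at most $1$ and equal $1+O(\rho_\nu)$. Moreover $\mu_{\nu,r}=\mu_\nu+O(t_{\nu,r})$. We prescribe the following data.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lllll}
\hline
point&objective&$f$&$g$&$\ha$\\\hline
$x_{\nu,r}$, $r<j$&high&$\kappa\zeta_\nu-b_\nu\delta_{\nu,r}$&$[b_\nu\mu_{\nu,r},\,1]_\nu$&$b_\nu\mu_{\nu,r}/R_\nu$\\
&low&$\kappa\zeta_\nu-7+\mu_\nu t_{\nu,r}$&$[\mu_{\nu,r},\,b_{\nu+1}]_\nu$&$\mu_{\nu,r}/R_\nu$\\
$c_\nu$&high&$\kappa\zeta_\nu$&$[b_\nu\mu_\nu-\delta_{\nu,j}/\ell_{\nu+1},\,1]_\nu$&$1/\ell_{\nu+1}$\\
&low&$\kappa\zeta_\nu-7$&$[\mu_\nu-b_{\nu+1}\delta_{\nu,j}/\ell_{\nu+1},\,b_{\nu+1}]_\nu$&$b_{\nu+1}/\ell_{\nu+1}$\\\hline
\end{tabular}
\end{center}
At $x^0$ both values are $\kappa\zeta_0$. Let $\bar\mu=\ell_2/(R_2+t_{2,0})\in[1,2]$, and note that $\|d^0\|=3R_2+t_{2,0}\in[2,3]$. Set
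$$g_2^0=\bar\mu e_2^-,\qquad\ha_2^0=\bar\mu/\|d^0\|,\qquad g_1^0=b_2g_2^0,\qquad\ha_1^0=b_2\ha_2^0.$$

\emph{Step 4: conditions (A1) and (A5).} In round $\nu$, the two gradients are within $O(\eps_0)$ of $[0,1]_\nu$ and $[1,0]_\nu$. We have $-e_\nu^-=[1,c]_\nu$ and $-e_\nu^+=[c,1]_\nu$ with $c=1/\sqrt2+O(\eps_0)$. All these vectors lie in one plane, so the cone condition holds. At $x^0$ it is immediate. The equations $\ip gd=-\ha\|d\|^2$ can be read from the table.

The secant equation says that the slope along a step increases by the new $\ha$ times the step length. For the step into $c_\nu$, this can be read from the table. For the step into $x_{\nu,r}$ with $1\leq r<j$, it is the identity $\mu_{\nu,r-1}-\mu_{\nu,r}=\delta_{\nu,r}\mu_{\nu,r}/R_\nu$. For the step into $x_{\nu,0}$, recall that the names are exchanged and that $e_{\nu-1}^+=-e_\nu^-$. The equation becomes
$$\frac{1+\mu_{\nu,0}}{\ell_\nu}=\frac{\mu_{\nu,0}}{R_\nu}\quad(\nu\geq3),\qquad\frac{\bar\mu+\mu_{2,0}}{\|d^0\|}=\frac{\mu_{2,0}}{R_2},$$
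and each side equals $1/(R_\nu+t_{\nu,0})$. These identities are written for the low objective. For the high one they are multiplied by $b_\nu$.

An index $k$ in round $\nu$ satisfies $k\geq\nu-1$, so $\ha_i^k\geq b_{\nu+1}/2\geq b_k/8$. Also $b_0/12\leq b_2/3\leq\ha_i^0\leq1$. The vector $e_\nu^-+e_\nu^+$ completes (A5).

\emph{Step 5: condition (A2).} The data are bounded. Points near different vertices of the octagon are at a distance bounded below, and so is $x^0$ from all other points. Two cases remain.

First take $x_{\nu,r}$ and $x_{\nu,r'}$ with $r<r'$. Their distance is at least $\delta_{\nu,r+1}\geq\frac23t_{\nu,r}$. For each objective, the second entries of the two brackets agree. The first entries are $O(t_{\nu,r})$ for the high objective and $\mu_\nu+O(t_{\nu,r})$ for the low one. By \eqref{scales}, the high values differ by $O(t_{\nu,r}^2)$. The low values differ by exactly $\mu_\nu(t_{\nu,r}-t_{\nu,r'})$. Since $x_{\nu,r'}-x_{\nu,r}=(t_{\nu,r}-t_{\nu,r'})e_\nu^-$, both inequalities of (A2) follow.

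Next take rounds $\nu\neq\nu'$ with $\nu\equiv\nu'\pmod8$. They share the vertex, the vectors $\bar e^\pm$ and the names of the objectives. Define $G,H\in\R^2\times\{0\}$ by
$$\ip G{\bar e_\nu^-}=\ip H{\bar e_\nu^+}=0,\qquad\ip G{\bar e_\nu^+}=\ip H{\bar e_\nu^-}=-1.$$
By \eqref{geom}, $\ip G{v_\nu}=\ip H{v_\nu}=\kappa$. Compare the high and low data with the affine functions $\ip G{x-v_\nu}$ and $\ip H{x-v_\nu}-7$. At $x_{\nu,r}$ these functions equal $\kappa\zeta_\nu+O(\rho_\nu^2)$ and $\kappa\zeta_\nu-7+t_{\nu,r}+O(\rho_\nu^2)$. Since $b_\nu=O(\rho_\nu^2)$, they match the values of round $\nu$ up to $O(\rho_\nu^2)$, and its gradients up to $O(\rho_\nu)$. The same affine functions match round $\nu'$ up to $O(\rho_{\nu'}^2)$ and $O(\rho_{\nu'})$.

The component of $x_{\nu,r}$ in $\{0\}\times\R^5$ is $\xi_\nu+O(\rho_\nu^2)$. By \eqref{snake}, points of the two rounds are therefore at least $\frac14\max\{\rho_\nu,\rho_{\nu'}\}$ apart. This gives (A2).

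\emph{Step 6: condition (A3).} Consider a step that ends in round $\nu$. Since $M\geq2j+1$, its memory window contains $c_{\nu-2}$ if $\nu\geq4$, and $x^0$ if $\nu\leq3$. It also contains $c_{\nu-1}$ if $\nu\geq3$. Thus
$$C_{\rm high}\geq\kappa\zeta_{\nu-2}\geq\kappa\zeta_\nu+b_\nu^p,\qquad C_{\rm low}\geq\kappa\zeta_\nu.$$
For the step into $x_{\nu,r}$, the quantity $-\ip gs$ is at most $b_\nu\delta_{\nu,r}$ for the high objective and at most $6$ for the low one. The new values lie below the reference values by at least these amounts. For $r=j$ this uses $b_\nu\delta_{\nu,j}\leq b_\nu^p$.

\emph{Step 7: condition (A4).} Consider the step from $x^k=x_{\nu,r-1}$ to $x_{\nu,r}$, where $1\leq r\leq j$. If $\nu\geq4$, then $M\leq2j+2$ implies that the window meets no round before $\nu-2$, so $C_{\rm high}=\kappa\zeta_{\nu-2}$. If $\nu\leq3$, then $C_{\rm high}=\kappa\zeta_0$. In both cases $C_{\rm high}=\kappa\zeta_\nu+O(b_\nu^p)$. By \eqref{scales}, the high objective satisfies
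$$C-f-\ip gs\leq O(b_\nu^p)+b_\nu\delta_{\nu,r-1}+b_\nu\delta_{\nu,r}=O(\delta_{\nu,r}^2).$$

A point $z$ as in (A4) has the form $x^k+\lambda e_\nu^-$ with $\delta_{\nu,r}/\gamma\leq\lambda\leq R_\nu$. Thus $z=c_\nu+\lambda'e_\nu^-$, where
$$\lambda'=\lambda-\delta_{\nu,r}-t_{\nu,r}\geq(1-\gamma)\lambda/2.$$
The functional $\varphi=\ip{G-H}\cdot$ satisfies $\varphi(c_{\nu'})=0$ and $\varphi(e_{\nu'}^-)\geq\frac12$ for all rounds $\nu'\equiv\nu\pmod8$. Hence $\varphi\leq0$ on these rounds, while $\varphi(z)\geq(1-\gamma)\lambda/4$. This gives the required distance from their points.

Moreover, $z$ is within $O(\eps_0)$ of the segment from $v_\nu$ to $\frac12(v_\nu+v_{\nu-1})$. This segment stays away from the other seven vertices. It also stays away from $x^0$, whose planar part has norm greater than $3/2$. Since $\lambda\leq1$, the remaining points are covered.

Finally let $k=0$. Then $C^0=f^0$ and $-\ip{g_i^0}{s^0}\leq6$, so the first part of (A4) holds. Here $z=x^1-\lambda'e_2^-$ with $\lambda'\geq(1-\gamma)\|z-x^0\|\geq2(1-\gamma)$. We have $\ip z{v_2}\geq1+\lambda'/2$, while $\ip{x^l}{v_2}\leq1+O(\eps_0)$ for all $l$. Hence $\|z-x^l\|\geq\lambda'/4$.
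\end{proof}

Theorem \ref{lower} now follows from Lemma \ref{real} and Propositions \ref{zig} and \ref{star}.

\subsection{The sharp threshold}
\begin{coro}\label{cor}
Let $p$ be given by \eqref{p}.

\emph{(a)} A safeguard sequence satisfies $\sum a_k^p=\infty$ if and only if, on every problem with Lipschitz gradients and bounded $\Omega$, Algorithm \ref{alg} either stops at a Pareto critical point or has a Pareto critical accumulation point.

\emph{(b)} Fix $\eps\in(0,1]$ and sufficiently large $L$ and $\Gamma$. Let $a_k=\alpha_{\min}$ for $k\geq1$. The supremum over $\mathcal P(L,\Gamma)$ of the first index with $\omega_k<\eps$ is $\Theta(\alpha_{\min}^{-p})$ as $\alpha_{\min}\to0$.
\end{coro}
\begin{proof}
If the series diverges, Theorem \ref{upper} gives $\inf_k\omega_k=0$. Since $\Omega$ is compact and $\omega$ is continuous, this proves one direction of (a). Theorem \ref{lower} proves the other.

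The upper bound in (b) is Theorem \ref{upper}. For the lower bound, apply Theorem \ref{lower} with $S=2$ to the sequence that equals $\alpha_{\min}$ for $1\leq k\leq\alpha_{\min}^{-p}$ and vanishes afterwards. Its first $\lfloor\alpha_{\min}^{-p}\rfloor$ iterations coincide with those for the constant safeguard.
\end{proof}

\begin{rem}
The choice $a_k=(k+1)^{-3/5}$ is safe in the sense of (a) for the Armijo rule, for every average-type rule, and for the max-type rule with $M\leq4$. It is unsafe for every $M\geq5$.
\end{rem}

\section{A Strictly Convex Example}
For the Armijo rule, failure needs neither nonconvexity nor a special starting point.

\begin{theo}\label{convex}
Consider the Armijo line search with any $\sigma,\gamma\in(0,1)$. There are coercive, strictly convex functions $\bar F_1,\bar F_2\in C^\infty(\R^2)$ with Lipschitz gradients, a closed disc $V$ containing no Pareto critical point, a nonempty open set $U\subset V$, and $c_0>0$, such that the following holds. If $F=W\bar F$ with $W\geq1$, $x^0\in U$, and $\sum_{k=1}^Ka_k\leq c_0W$, then
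$$x^0,\dots,x^K\in V\qquad\text{and}\qquad\sum_{k<K}\delta_k\leq1.$$
\end{theo}
\begin{proof}
\emph{Step 1: the objectives.} Write $x=(u,y)$, $\bar x=(0,1)$ and $\theta=\gamma/40$. Near $\bar x$ put
$$P_1=\Big(1+\frac u\theta\Big)^\theta y^{1-\theta},\qquad P_2=\Big(1-\frac u{1-\theta}\Big)^{1-\theta}y^\theta,\qquad\Phi_i=u^6-P_i.$$
The forms $Q_i(x,e)=\ip e{\nabla^2\Phi_i(x)e}$ are
\begin{equation}\label{hess}
\begin{aligned}
Q_1&=\theta(1-\theta)P_1\Big(\frac{e_1}{\theta+u}-\frac{e_2}y\Big)^2+30u^4e_1^2,\\
Q_2&=\theta(1-\theta)P_2\Big(\frac{e_1}{1-\theta-u}+\frac{e_2}y\Big)^2+30u^4e_1^2.
\end{aligned}
\end{equation}
Along any line they vanish at no more than one point, so the $\Phi_i$ are strictly convex near $\bar x$.

To extend them, take small discs $B_1\subset B_2\subset B_3$ of increasing radii centered at $\bar x$. Let $\chi$ be a smooth cutoff that equals $1$ on $B_2$ and is supported in $B_3$. Let $\Psi$ be a smooth convex function of $\|x-\bar x\|$ that vanishes on $B_1$, has a positive definite Hessian outside $B_1$, and is quadratic in $\|x-\bar x\|$ far away. For a large constant $A_0$, the function $\chi\Phi_i+A_0\Psi$ is strictly convex and coercive, has a bounded Hessian, and equals $\Phi_i$ on $B_1$. We denote it again by $\Phi_i$.

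Let $i'=3-i$. Near $\bar x$ the two gradients are linearly independent, so no point there is critical. Define $\tau_i(x)$ by $\ip{\nabla\Phi_i}{\tau_i}=0$ and $\ip{\nabla\Phi_{i'}}{\tau_i}=-1$. Then $\tau_1(\bar x)=(\theta-1,1)$ and $\tau_2(\bar x)=(\theta,1)$, and these vectors have a positive inner product. The numbers $\lambda_i=Q_i(\bar x,\tau_i(\bar x))$ are $\lambda_1=(1-\theta)/\theta$ and $\lambda_2=1/\lambda_1$.

Up to factors tending to $1$ as $x\to\bar x$, and errors $O(|u|^5)$, the vectors $\tau_1(x)$ and $\tau_2(x)$ are
$$\Big(-\frac{(1-\theta)(\theta+u)}\theta,\ y\Big)\qquad\text{and}\qquad\Big(\frac{\theta(1-\theta-u)}{1-\theta},\ y\Big).$$
Substitution in \eqref{hess} gives
\begin{equation}\label{flat}
Q_{i'}(x,\tau_i(x))=(1+o(1))\frac{u^2}{\theta(1-\theta)}.
\end{equation}

For a small $r>0$, set
$$V=\{\|x-\bar x\|\leq r\},\quad U=\{\|x-\bar x\|<r^2,\ u>r^2/2\},\quad c_0=r^2,\quad\bar F=(r^{-3}\Phi_1,\Phi_2).$$
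Below, $o(1)$ refers to $r\to0$, and all constants depend only on $\sigma$ and $\gamma$.

\emph{Step 2: one iteration.} Let $(w_1,w_2)=(Wr^{-3},W)$ and $\ha_i^k=\alpha_i^k/w_i$. At iteration $k$, let $i=1$ if $k$ is even and $i=2$ if $k$ is odd. Put $\rho_k=\ha_i^k/\ha_{i'}^k$ and $\hat a_k=a_k/w_i$. Then $\rho_0=r^3$.

Suppose that $k<K$, $x^k\in V$ and $0<\rho_k\leq r$. Let $v=\tau_i(x^k)+\rho_k\tau_{i'}(x^k)$. The coefficients of $-v$ in the basis $\nabla\Phi_1,\nabla\Phi_2$ are $\ip v{\tau_2}$ and $\ip v{\tau_1}$, which are positive. By Lemma \ref{dir}(b), $d^k=v/(\ha_{i'}^k\|v\|^2)$. Since $\ha_{i'}^k=O(1)$, its length is bounded below.

For $0\leq t=O(r)$, objective $i'$ accepts the step $tv$, and
$$\Phi_i(x^k+tv)-\Phi_i(x^k)=-\rho_kt+\tfrac12(\lambda_i+o(1))t^2.$$
By convexity, objective $i$ accepts exactly the $t$ up to a threshold $(1+o(1))T_k$, where $T_k=2(1-\sigma)\rho_k/\lambda_i$. Backtracking therefore occurs, and $s^k=t_kv$ with
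$$(\gamma-o(1))T_k\leq t_k\leq(1+o(1))T_k.$$
In particular $t_k=O(r)$, and
\begin{equation}\label{drift}
u_{k+1}-u_k\in[-t_k,-t_k/2]\ \ (k\text{ even}),\qquad u_{k+1}-u_k\in[\theta t_k/2,2\theta t_k]\ \ (k\text{ odd}).
\end{equation}

Each new secant quotient is the average of the corresponding form $Q(\cdot,v)/\|v\|^2$ over the step. For $\Phi_i$ it equals $(\lambda_i+o(1))/\|v\|^2$, which exceeds $a_{k+1}/w_i$. By \eqref{hess}, $\sqrt{Q_{i'}}$ is the norm of a smooth vector function of $(x,e)$, so it is locally Lipschitz. Using \eqref{flat} and $\rho_k=O(t_k)$, we obtain
$$\rho_{k+1}=\frac{1+o(1)}{\lambda_i}\max\Big\{\Big(\frac{(1+o(1))|u_k|}{\sqrt{\theta(1-\theta)}}+O(t_k)\Big)^2,\ \|v\|^2\hat a_{k+1}\Big\}.$$
Thus $\rho_{k+1}=O(r^2)\leq r$, and $\rho_{k+1}>0$ by strict convexity.

Put $A=2(1-\sigma)/(\theta(1-\theta))$, and recall that $\lambda_1\lambda_2=1$. If also $k+1<K$ and $x^{k+1}\in V$, then for constants $c,c'>0$,
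\begin{equation}\label{rec}
\max\big\{\tfrac\gamma2Au^2-c't_k^2,\ c\,\hat a_{k+1}\big\}\leq t_{k+1}\leq2Au^2+c'(t_k^2+\hat a_{k+1}).
\end{equation}
Here $u$ may be either $u_k$ or $u_{k+1}$, because these differ by at most $t_k$.

\emph{Step 3: the iterates are trapped.} Assume inductively that $x^0,\dots,x^N\in V$, where $N<K$. Step 2 then applies to all $k\leq N$.

We first show that $u_k>0$ for $k\leq N+1$. We have $t_0=O(r^3)\leq u_0/2$, and odd steps increase $u$. Let $k\geq2$ be even with $u_{k-1}>0$. By \eqref{drift}, $t_{k-1}\leq2u_k/\theta$. By \eqref{rec}, $\hat a_k\leq r^3\hat a_{k-1}\leq r^3t_{k-1}/c$. The upper bound in \eqref{rec} now gives $t_k=O(u_k^2+r^3u_k)\leq u_k/2$, so $u_{k+1}>0$.

Next, for even $k$ with $2\leq k<N$, apply \eqref{rec} with $u=u_k$ to both $t_k$ and $t_{k+1}$. This gives
$$t_{k+1}\leq\frac4\gamma t_k+O\Big(t_k^2+t_{k-1}^2+\frac{a_{k+1}}W\Big).$$
Also $t_1=O(r^2)$ if $N\geq1$. Let $\Sigma_e$ and $\Sigma_o$ be the sums of $t_k$ over even and odd $k\leq N$. Since $t_k=O(r)$ and $\sum_{k=1}^Ka_k/W\leq r^2$, summation yields $\Sigma_o\leq5\Sigma_e/\gamma+O(r^2)$. By \eqref{drift} and $\theta=\gamma/40$,
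$$0<u_{N+1}\leq r^2-\tfrac12\Sigma_e+2\theta\Sigma_o\leq-\tfrac14\Sigma_e+O(r^2).$$
Hence $\Sigma_e+\Sigma_o=O(r^2)$, uniformly in $N$. For small $r$, the path from $x^0$ to $x^{N+1}$ has length at most $r/2$. So $x^{N+1}\in V$, and the induction is complete.
\end{proof}

\begin{rem}
Theorem \ref{convex} has three consequences, valid for every $x^0\in U$.
\begin{itemize}
\item Without a safeguard, the iterates on $\bar F$ converge to a noncritical point. These objectives meet the hypotheses of \citet[Lemma 5]{CTY2022}, so the conclusions of that lemma do not by themselves imply convergence to criticality.
\item The same failure occurs for every summable safeguard sequence once $W$ is large.
\item With a constant safeguard and $W=1$, the iterates spend at least $\lfloor c_0/\alpha_{\min}\rfloor$ iterations in $V$, on a problem that does not depend on $\alpha_{\min}$.
\end{itemize}
\end{rem}

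\section{Conclusions}
On problems with Lipschitz gradients and a bounded level set, the lower safeguard of BBDMO cannot be removed. A nonincreasing safeguard preserves the guarantee of approaching criticality exactly when $\sum a_k^p$ diverges. For the max-type line search, $p$ increases to $2$ with the memory.

Some questions are left open. Our lower bounds for the nonmonotone rules use nonconvex objectives, and the thresholds under convexity may be different. For the max-type rule with $a_k\to0$, we have proved that some accumulation point is critical, not that all are. Finally, our complexity bounds are sharp in $\alpha_{\min}$, but we have not determined their joint dependence on $\alpha_{\min}$ and the tolerance.

\end{document}
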